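\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{On the Optimal Inventory Path in\\ Multi-Store and Group-Booking Yield Management}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
We study exactly optimal policies for finite-horizon yield management with several resources and stationary Poisson arrivals. We assume that the deterministic linear program is non-degenerate, has positive bid prices and splits exactly one customer class, and we impose two regularity conditions. The main example is a retailer whose stores share one stream of online orders. The linear program is indifferent among a continuum of inventory paths, and we identify the one that an optimal policy eventually follows. Over a final fraction of the horizon, the inventory with $t$ time remaining is within $\bigO(\log t)$ of $\beta t$ in expectation. The vector $\beta$ equalizes explicit large-deviation exponents and depends on prices only through the optimal basis. Away from this ray, we also determine the exponentially small term in the optimal revenue up to polynomial factors. For a single resource with all-or-nothing group bookings, distinct unit prices and a coprimality condition on group sizes, we deduce that optimal decisions are asymptotically given by explicit linear thresholds.

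\section{Background}
\label{sec:intro}

A retailer stocks one product at $m$ stores and sells it over a horizon of length $T$, without replenishment or salvage. Offline customers visit store $i$ according to a Poisson process with rate $\lambda_i>0$ and pay $p_i$ for one unit. Online orders form a further Poisson process with rate $\mu>0$. Each online order must at once be rejected or assigned to a store with stock, and shipping it from store $i$ earns $q_i\in(0,p_i)$. Time $t$ counts down from $T$ to $0$. The vector of inventories at time $t$ is $X_t$, with $X_T=n$. The retailer maximizes expected revenue.

With one store, it is optimal to accept an online order exactly when the inventory exceeds a threshold $\theta(t)$ \citep{Liang1999,Feng2001}. \citet{Hodge2008} conjectured that the step widths of $\theta$ converge, so that $\theta$ is asymptotically a line. \citet{BET2024} conjectured further that the limit does not depend on the prices. They also proved that every linear threshold with slope in $(\lambda_1,\lambda_1+\mu)$ has bounded regret, by showing that the inventory stays near the line once it has reached it.

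With several stores, the first question is what replaces the line. The usual tools do not say. When $n_i>\lambda_iT$ for all $i$ and $\sum_in_i<(\mu+\sum_i\lambda_i)T$, the deterministic linear program (DLP) fixes how many orders each store should ship, but not when. Bounded regret does not single out a path either, as the one-store result shows. The timing of the optimal policy is decided by differences in value that are exponentially small in $t$.

In this work, we estimate these differences and find that they select one ray. Let $D(a\|b)=a\log(a/b)-a+b$, and let $\beta$ be the unique vector with $\beta_i>\lambda_i$ and $\sum_i\beta_i<\mu+\sum_i\lambda_i$ for which
\begin{equation}
D(\beta_1\|\lambda_1)=\cdots=D(\beta_m\|\lambda_m)=D\Big(\sum_i\beta_i\,\Big\|\,\mu+\sum_i\lambda_i\Big).
\label{eq:stores}
\end{equation}
At inventory $\beta t$, the following $m+1$ events have the same exponential rate: for each store, that its offline demand alone exhausts it, and for the system, that total demand falls short of total stock. Suppose that $n/T$ converges to a point of the open region above. We prove that every optimal policy satisfies $\E|X_t-\beta t|=\bigO(\log t)$ over an explicit final fraction of the horizon, whatever the prices and shipping costs. In the language of growth theory, the ray is a \emph{turnpike}.

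For $m=1$, equation \eqref{eq:stores} gives $\beta=\mu/\log(1+\mu/\lambda_1)$, and we obtain $\theta(t)=\beta t+\bigO(\log t)$. This confirms both conjectures for the average step width; we do not prove that individual step widths converge. For $m>1$, the stores do not decouple, and each $\beta_i$ depends on all of the arrival rates.

Our proof uses no threshold structure and no concavity of the value function. Subject to two regularity conditions, it applies to any network whose DLP is non-degenerate, has positive bid prices and splits exactly one class. In particular it covers group bookings on a single resource, where threshold policies can fail to be optimal.

\subsection{Related Work}

Most asymptotic results in network revenue management concern heuristics. Bounded regret was obtained by \citet{Jasin2012} for non-degenerate problems, and without that assumption by \citet{Arlotto2019}, \citet{Bumpensanti2020} and \citet{Vera2021}. \citet{Vera2024} explain it geometrically, through the motion of the inventory-to-time ratio among the regions associated with DLP bases. In these works, and in \citet{BET2024}, the policy is chosen by the analyst. A bound of $\bigO(1)$ on its regret does not locate the optimal policy. \citet{Arlotto2026} compare a re-optimization heuristic with the optimal policy in distribution, for a knapsack problem with random weights. We know of no earlier result that identifies the optimal inventory path in the models studied here.

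Omnichannel rationing and order acceptance are studied by \citet{Alishah2017} and \citet{Jia2022}. \citet{Epstein2024} give constant-factor guarantees for placing inventory ahead of online fulfillment, in much more general networks than ours. In a special case of our model, we find the optimal placement to within $\bigO(\log T)$ units. Group bookings lead to the dynamic and stochastic knapsack problem, in which the optimal decision need not be monotone in the inventory \citep{Lee1993,Kleywegt2001,Brumelle2003}.

Several of our tools are borrowed. The use of negative inventory positions follows \citet{BET2024}. Lemma~\ref{lem:regret} is the compensated coupling bound of \citet{Vera2021}. Balancing two error exponents goes back to \citet{Chernoff1952}, and logarithmically curved barriers are familiar from \citet{Bramson1978}. Interchange arguments are classical in stochastic control. The main new step is Proposition~\ref{prop:compare}, which makes an interchange argument exponentially sharp by averaging over a family of imitating policies.

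\subsection{Definitions and Notation}

There are $m$ resources and $K$ customer classes, which arrive as independent Poisson processes with positive rates $\lambda=(\lambda_1,\ldots,\lambda_K)$. The vector $N(t)$ counts the arrivals in the last $t$ time units. Each class-$j$ customer is given one option from a finite set $O_j$, and these sets are disjoint. Option $k$ earns $p_k\ge0$ and consumes $a_k\in\N_0^m$, which must be in stock. Every $O_j$ contains a rejection option, which earns and consumes nothing. Let $V(x,t)$ be the optimal expected revenue, and let
\[
V^{\rm DLP}(x,t)=\max\Big\{\sum_kp_kw_k:\ w\ge0,\ \sum_kw_ka_k\le x,\ \sum_{k\in O_j}w_k=\lambda_jt\ \text{ for all }j\Big\}.
\]
We write $|\cdot|$ for the $\ell_1$ norm. The letters $C$ and $c$ denote large and small positive constants that depend only on the problem data and may change from line to line.

Fix bid prices $y\in\R^m$ with all $y_i>0$. Put $\pi_j=\max_{k\in O_j}(p_k-y\cdot a_k)$, and call the options attaining this maximum \emph{basic}. We assume the following.
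\begin{itemize}
\item[(A1)] Each class $j<K$ has one basic option, whose consumption is denoted $\bar a_j$. Class $K$, the \emph{split class}, has $m+1$ basic options $0,1,\ldots,m$, and $a_0,\ldots,a_m$ are affinely independent.
\item[(A2)] The consumption vectors of the basic options generate the group $\Z^m$.
\end{itemize}
Write $\mu=\lambda_K$. For an inventory $x$ and a demand vector $d$, the basic solution $Z_0(x,d),\ldots,Z_m(x,d)$ is defined by
\[
\sum_{k=0}^mZ_ka_k=x-\sum_{j<K}d_j\bar a_j,\qquad\sum_{k=0}^mZ_k=d_K.
\]
It is linear in $(x,d)$; let $b_{kj}$ be the coefficient of $d_j$ in $Z_k$. Put $z_k(x,t)=Z_k(x,\lambda t)$, so that $\sum_kz_k(x,t)=\mu t$. The basis is non-degenerate on the open simplex
\[
\cS=\{\alpha\in\R^m:z_k(\alpha,1)>0\text{ for }k=0,\ldots,m\},
\]
and $V^{\rm DLP}(x,t)=y\cdot x+t\,\lambda\cdot\pi$ when $x/t\in\cS$. Our last standing assumption ensures that each $Z_k(x,N(t))$ fluctuates enough.
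\begin{itemize}
\item[(A3)] For each $k=0,\ldots,m$, either some $b_{kj}$ is negative, or $\sum_{j:b_{kj}\ne0}\lambda_j>\mu$.
\end{itemize}
Section~\ref{sec:apps} verifies these assumptions in our two applications. Define
\[
\Lambda_k(\xi)=\sum_j\lambda_j\big(e^{-\xi b_{kj}}-1+\xi b_{kj}\big),\qquad
I_k(\alpha)=\sup_{\xi\ge0}\{\xi z_k(\alpha,1)-\Lambda_k(\xi)\},\qquad I=\min_kI_k.
\]
Thus $I_k(\alpha)$ is the Chernoff exponent of the event $Z_k(\alpha t,N(t))\le0$, on which the basic solution has no use for option $k$ in hindsight. A small exponent marks a risky option.

\begin{lemma}
There is a unique $\beta\in\cS$ with $I_0(\beta)=\cdots=I_m(\beta)$. The common value $\gamma$ lies in $(0,\mu)$, and the supremum defining $I_k(\beta)$ is attained at some $\xi_k\in(0,\infty)$.
\label{lem:center}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:center}.
\end{proof}

We call $\{\beta t:t\ge0\}$ the \emph{$\beta$-ray}. Prices affect it only by determining which options are basic. We set $\zeta_k=z_k(\beta,1)=\Lambda_k'(\xi_k)$ and $\bar\xi=\max_k\xi_k$. Finally, $G$ is the lattice generated by $a_1-a_0,\ldots,a_m-a_0$. It has finite index in $\Z^m$.

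\section{Optimal Policies and the $\beta$-Ray}
\label{sec:main}

Our main result is that optimal sample paths follow the $\beta$-ray.

\begin{theorem}
Assume (A1)--(A3). There is a constant $C$ with the following property. Let $T\ge2$ and $n\in\N_0^m$, and suppose that $t^*=TI(n/T)/\gamma-C\log T$ is non-negative. Under any optimal policy started from $X_T=n$,
\[
\E|X_t-\beta t|\le C\log(t+2)\quad\text{for all }t\in[0,t^*],
\qquad
\Prob\Big(\sup_{0\le t\le t^*}|X_t-\beta t|>C\log T\Big)\le\frac1T.
\]
\label{thm:path}
\end{theorem}

If $n/T\to\alpha\in\cS$, then $t^*/T\to I(\alpha)/\gamma>0$, and this limit is $1$ when $\alpha=\beta$. Theorem~\ref{thm:path} rests on an expansion of the optimal revenue.

\begin{theorem}
Assume (A1)--(A3). There is a function $\rho(x,t)$ that depends on $x$ only through the coset $x+G$, converges to a constant as $t\to\infty$, and is constant if $G=\Z^m$, such that $W=V^{\rm DLP}-V-\rho$ satisfies the following for some $C$. For all $t\ge C$ and integer $x$ with $x/t\in\cS$,
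\[
|W(x,t)|\le t^Ce^{-tI(x/t)},\qquad\text{and}\qquad
W(x,t)\ge t^{-C}e^{-tI(x/t)}\ \text{ if }\ |x-\beta t|\ge C\log t.
\]
\label{thm:value}
\end{theorem}

For individual decisions we need a stronger form of (A2).
\begin{itemize}
\item[(A4)] Every integer vector whose coordinates are all large enough is a non-negative integer combination of $\bar a_1,\ldots,\bar a_{K-1}$.
\end{itemize}

\begin{theorem}
Assume (A1)--(A4), and let $T\to\infty$ with $x/T\to\alpha\in\cS\setminus\{\beta\}$. For all large $T$, only basic options are optimal in state $(x,T)$, and no option $k\in\{0,\ldots,m\}$ with $I_k(\alpha)=I(\alpha)$ is optimal.
\label{thm:decision}
\end{theorem}

\noindent The three theorems follow from Propositions~\ref{prop:compare}, \ref{prop:on} and \ref{prop:off}. The first compares two starting inventories, the second treats inventories on the $\beta$-ray, and the third treats inventories away from it. Assumptions (A1)--(A3) are in force throughout.

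\subsection{Preliminaries}

We let inventories become negative, at a terminal charge of $\bar p$ per unit, where $\bar p$ exceeds every $p_k$ and every $y_i$. A sale that creates or deepens a shortage earns less than it adds to the charge, so deleting all such sales improves a policy. Hence the value and the optimal policies are unchanged for $x\ge0$, and every option is now available at every $x\in\Z^m$.

For $k\in O_j$, let $\delta_k=\pi_j+y\cdot a_k-p_k$ be the reduced cost. It is zero for basic options and positive otherwise. Let $\Gamma_t$ be the reduced cost paid between times $T$ and $t$, and let $\phi(x)=y\cdot x+\bar p|x^-|\ge c|x|$. Summing the definition of $\delta_k$ over arrivals shows that the \emph{loss}
\[
L(x,T)=y\cdot x+T\,\lambda\cdot\pi-V(x,T)
\]
is the minimum of $\E[\Gamma_0+\phi(X_0)]$ over policies. It satisfies $L(x,t)\ge\max\{0,c|x|-Ct\}$ and
\begin{equation}
\partial_tL(x,t)=\sum_j\lambda_j\min_{k\in O_j}\{\delta_k+L(x-a_k,t)-L(x,t)\}.
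\label{eq:bellman}
\end{equation}
Since one system can copy the decisions of another, $L$ is Lipschitz in $x$, uniformly in $t$.

Martingales and stopping times always refer to the order in which time elapses. The process $\Gamma_t+L(X_t,t)$ is a submartingale under any policy and a martingale under an optimal one. We will often run a \emph{leader} $X'$, which starts at $x'$ and acts optimally, together with a \emph{follower} $X$, which starts at $x$. If the follower has paid no more reduced cost than the leader by the stopping time $\sigma$, then
\begin{equation}
L(x,T)-L(x',T)\le\E\big[L(X_\sigma,\sigma)-L(X'_\sigma,\sigma)\big].
\label{eq:follow}
\end{equation}

The hindsight loss is the value of a linear program,
\begin{equation}
h(x,d)=\min\Big\{\operatorname{cost}(w)=\sum_l\delta_lw_l+\phi\Big(x-\sum_lw_la_l\Big):\ w\ge0,\ \sum_{l\in O_j}w_l=d_j\ \text{ for all }j\Big\}.
\label{eq:hind}
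\end{equation}
It is Lipschitz, and it vanishes when all $Z_k(x,d)\ge0$. For a system started at $(x,T)$, define the uncontrolled process
\[
Y_k(t)=Z_k\big(x,\,N(T)-N(t)+\lambda t\big).
\]
It starts at $z_k(x,T)$ and has stationary independent increments, and $\exp(-\xi Y_k(t)+t\Lambda_k(\xi))$ is a martingale.

If $l\in O_j$ is basic and $e_j$ is the $j$th unit vector, then $Z_k(a_l,e_j)$ is $1$ for $l=k$ and $0$ otherwise. Non-basic options have $\delta_l>0$, and $\phi(x)\ge c|x|$. By linearity of $Z_k$, there is therefore a constant $\kappa$ such that, for $k=0,\ldots,m$,
\begin{align}
|Z_k(x,d)-w_k|&\le\kappa\operatorname{cost}(w)&&\text{for every $w$ feasible in \eqref{eq:hind}},\label{eq:count}\\
|Y_k(t)-w_k-z_k(X_t,t)|&\le\kappa\Gamma_t&&\text{if option $k$ has been used $w_k$ times by time $t$}.\label{eq:track}
\end{align}

\begin{lemma}
Let $H(x,t)=\E\,h(x,N(t))$. There is a constant $C_0$ such that $H\le L\le H+C_0$.
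\label{lem:regret}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:regret}.
\end{proof}

Lemma~\ref{lem:regret}, inequality \eqref{eq:count} and the Lipschitz property of $h$ give
\begin{equation}
\kappa L(x,t)\ge-z_k(x,t)\ \text{ for all }k,\qquad L(x,t)\le C\sqrt{t+1}\ \text{ if }\ \min_kz_k(x,t)\ge0.
\label{eq:apriori}
\end{equation}

It is convenient to use Lipschitz versions of the exponents,
\[
J_k(x,t)=\max_{0\le\xi\le\xi_k}\{\xi z_k(x,t)-t\Lambda_k(\xi)\},\qquad J=\min_kJ_k.
\]
As a function of $z_k$, $J_k$ is convex and non-decreasing. It vanishes for $z_k\le0$, equals $tI_k(x/t)$ for $z_k\le\zeta_kt$, and is at least $\gamma t+\xi_k(z_k-\zeta_kt)$. Because $\sum_k(z_k-\zeta_kt)=0$, it follows that
\begin{equation}
J(x,t)=tI(x/t),\qquad\gamma t-J(x,t)\ge c\min\{|x-\beta t|,t\}.
\label{eq:J}
\end{equation}

\subsection{Following an Optimal Sample Path}

Suppose that $x-x'\in G$. Then $x-x'=\sum_{k=0}^m\Delta_ka_k$ for integers $\Delta_k=z_k(x,t)-z_k(x',t)$ with sum zero. Give the leader and the follower the same arrivals. The follower copies any option outside $\{0,\ldots,m\}$, and otherwise makes its own choice from that set. Let $F_k$ be the number of times the follower has used $k$, and let $U_k$ be $\Delta_k$ plus the number of times the leader has used $k$. At all times,
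\[
\sum_kF_k=\sum_kU_k,\qquad X_t-X'_t=\sum_k(U_k-F_k)a_k.
\]

Fix an integer $r\ge1$. For $M\in\N_0$, the \emph{$M$-follower} obeys the caps
\begin{equation}
F_k\le\begin{cases}\max\{U_k-r,\,M\}&\text{while }\min_iU_i\le M-mr,\\ \max\{U_k,\,M\}&\text{afterwards.}\end{cases}
\label{eq:caps}
\end{equation}
These caps are non-negative integers, never decrease, and sum to at least $\sum_kU_k$. Hence some option is below its cap whenever the follower has to choose, and it takes the first such option. In both phases $F_k\le\max\{U_k,M\}$. Consequently,
\begin{equation}
|X_t-X'_t|\le C(M+|x-x'|),\qquad\text{and}\qquad X_t=X_t'\ \text{ once }\ \min_kU_k\ge M.
\label{eq:merge}
\end{equation}
Informally, as long as the leader neglects some option, the follower uses that option to save $r$ uses of each heavily used one.

The next lemma says that lowering a large $z_k$ costs almost nothing, while a reserve in the small coordinates has a definite value near the boundary of the simplex.

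\begin{lemma}
Let $x-x'\in G$, let $u>0$ satisfy $u\ge4\kappa L(x',t)$, and write $\varepsilon=C(1+|x-x'|)e^{-cu^2/(t+u)}$.
\begin{enumerate}
\item[(a)] If $z_k(x,t)\ge\min\{z_k(x',t),u\}$ for all $k$, then $L(x,t)-L(x',t)\le\varepsilon$.
\item[(b)] For each $A>0$ there are $r\in\N$ and $s_0$ such that the following holds, with $C$ depending also on $A$. If $t\ge s_0$, $\min_kz_k(x',t)\le A\sqrt{t+1}$, and $z_k(x,t)\ge\min\{z_k(x',t)+r,u\}$ for all $k$, then $L(x,t)-L(x',t)\le\varepsilon-2$.
\end{enumerate}
\label{lem:mono}
\end{lemma}

\begin{proof}
Start the leader at $(x',t)$, write $N=N(t)$, and let $\mathcal C$ be the leader's total cost, including $\phi(X_0')$. Consider the event
\[
\mathcal G=\big\{\kappa\mathcal C\le u/2,\ \text{ and }\ Z_k(x,N)\ge z_k(x,t)-u/2\ \text{ for all }k\big\}.
\]
Each of $\mathcal C-L(x',t)$ and $Z_k(x,N)-z_k(x,t)$ is a compensated Poisson integral with bounded integrand. Its moment generating function is therefore at most $e^{C\xi^2t}$ for $|\xi|\le1$, and the Chernoff bound gives $\Prob(\mathcal G^c)\le Ce^{-cu^2/(t+u)}$.

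For (a), use the $0$-follower. If $\Delta_k\ge0$, then $U_k\ge0$ throughout. If $\Delta_k<0$, then $z_k(x,t)\ge u$. Applying \eqref{eq:count} to the leader's option counts shows that, on $\mathcal G$, the final value of $U_k$ is at least $Z_k(x,N)-\kappa\mathcal C\ge0$. So $X_0=X_0'$ on $\mathcal G$, and (a) follows from \eqref{eq:follow} and \eqref{eq:merge}.

For (b), let $w$ attain $h'=h(x',N)\le\mathcal C$. Put $\eta=\min\{1,r/(\kappa h')\}$, with $\eta=1$ if $h'=0$. Multiply the non-basic entries of $w$ and its leftover vector $x'-\sum_lw_la_l$ by $1-\eta$, and solve for the basic entries at inventory $x$. The resulting vector $\tilde w$ has cost $(1-\eta)h'$. Its basic entries in the classes $j<K$ are non-negative, and
\[
\tilde w_k=Z_k(x,N)+(1-\eta)\big(w_k-Z_k(x',N)\big),\qquad k=0,\ldots,m.
\]
If $\Delta_k\ge r$, then \eqref{eq:count} gives $\tilde w_k\ge w_k+r-\eta\kappa h'\ge0$. Otherwise $z_k(x,t)\ge u$, and on $\mathcal G$ we have $\tilde w_k\ge u/2-\kappa h'\ge0$. Thus $h(x,N)\le(h'-r/\kappa)^+$ on $\mathcal G$.

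By (A3), each $Z_k(x',N)$ has variance proportional to $t$ and positive. The central limit theorem then gives $c_0>0$, depending on $A$ but not on $r$, such that $\Prob(\min_kZ_k(x',N)\le-r)\ge c_0$ for $t\ge s_0(A,r)$. On this event $h'\ge r/\kappa$, by \eqref{eq:count}. Hence
\[
H(x,t)-H(x',t)\le-c_0r/\kappa+(r/\kappa+C|x-x'|)\Prob(\mathcal G^c).
\]
Choose $r$ with $c_0r/\kappa\ge C_0+2$ and apply Lemma~\ref{lem:regret}.
\end{proof}

\begin{lemma}
There is a constant $A$ such that only basic options are optimal in any state with $\min_kz_k(x,t)\ge A\sqrt{t+1}$.
\label{lem:basic}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:basic}.
\end{proof}

From now on, $A$ is this constant, and $r$ and $s_0$ are given by Lemma~\ref{lem:mono}(b).

We now sharpen the exponent in Lemma~\ref{lem:mono}(a). The difficulty is that we know almost nothing about the leader. It might neglect one option and drift to the boundary of the simplex under typical demand, so that a given follower fails to merge with it. On such a path, however, that follower loses very little, and a follower with a slightly larger $M$ gains a constant. In a geometrically weighted sum over $M$, the gain pays for the losses. Only paths with atypical demand remain.

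\begin{proposition}
Let $T\ge C$, $x/T\in\cS$, $x-x'\in G$ and $|x-x'|\le T^2$. For every $v\in[0,T]$,
\[
L(x,T)-L(x',T)\le T^C\Big(e^{-J(x,T)-cv^2/T}+\sum_{i:\Delta_i<0}e^{\bar\xi v-J_i(x,T)}\Big).
\]
In particular, taking $v=0$ gives $L(x,T)-L(x',T)\le T^Ce^{-J(x,T)}$.
\label{prop:compare}
\end{proposition}

\begin{proof}
We may assume that $L(x',T)\le L(x,T)$. Let $\sigma$ be the first time at which $\min_kz_k(X'_t,t)\le A\sqrt{t+1}$. This occurs by time $0$, since $\sum_kz_k=\mu t$. By Lemma~\ref{lem:basic}, the leader uses only basic options up to and including time $\sigma$, and so do all the followers. Also,
\begin{equation}
L(X'_\sigma,\sigma)\le C\sqrt{\sigma+1}.
\label{eq:exit}
\end{equation}
Indeed, if $\sigma=T$ this follows from $L(x',T)\le L(x,T)$ and \eqref{eq:apriori}. Otherwise $X'_\sigma$ is at most one sale away from a state to which the upper bound in \eqref{eq:apriori} applies.

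Below, $Y_k$, $U_k$ and $F_k$ are evaluated at $\sigma$, and $Y_k$ is started from $x$. Writing $X^M$ for the $M$-follower, \eqref{eq:track} gives
\[
z_k(X'_\sigma,\sigma)=Y_k-U_k,\qquad z_k(X^M_\sigma,\sigma)=Y_k-F_k.
\]
For a large constant $C_1$, define
\[
u=C_1\big(\sqrt{\sigma\log T}+\log T\big),\qquad R=\min_kU_k,\qquad M_0=\min\big\{\min_kY_k-u,\ T^2\big\}.
\]
Then $u\ge4\kappa L(X'_\sigma,\sigma)$ and $u^2/(\sigma+u)\ge\frac12C_1\log T$. For integers $0\le M\le T^2$, put
\[
\Pi_M=L(X^M_\sigma,\sigma)-L(X'_\sigma,\sigma).
\]
By \eqref{eq:follow}, $\E\Pi_M\ge L(x,T)-L(x',T)\ge0$. We claim that the following hold on every sample path, once $C_1$ and $T$ are large.
\begin{enumerate}
\item[(i)] $\Pi_M\le CT^2$, and $\Pi_M=0$ if $M\le R$.
\item[(ii)] $\Pi_M\le1/T$ if $M\le M_0$.
\item[(iii)] $\Pi_M\le-1$ if $R+mr\le M\le M_0$.
\item[(iv)] For some constant $c_1>0$, $\Pi_0\le e^{-c_1v^2/T}/T$ on the event $\mathcal E=\{Y_i\ge u+v\text{ whenever }\Delta_i<0\}$.
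\end{enumerate}
Claim (i) follows from \eqref{eq:merge}. If $M\le M_0$, the caps give $z_k(X^M_\sigma,\sigma)\ge\min\{z_k(X'_\sigma,\sigma),u\}$, so Lemma~\ref{lem:mono}(a) yields (ii).

In case (iii), the follower is still in the first phase of \eqref{eq:caps}, so $z_k(X^M_\sigma,\sigma)\ge\min\{z_k(X'_\sigma,\sigma)+r,u\}$. For an index $k$ with $U_k=R$, \eqref{eq:apriori} and \eqref{eq:exit} give
\[
\log T\le u\le z_k(X'_\sigma,\sigma)\le\mu\sigma+m\kappa L(X'_\sigma,\sigma)\le C(\sigma+1).
\]
Hence $\sigma\ge s_0$, and Lemma~\ref{lem:mono}(b) applies.

For (iv), the $0$-follower has $F_k\le U_k$ when $\Delta_k\ge0$, and $F_k\le\max\{U_k,0\}$ in general. So on $\mathcal E$, Lemma~\ref{lem:mono}(a) applies with $u+v$ in place of $u$. It remains to note that $(u+v)^2/(\sigma+u+v)$ is at least both $u^2/(\sigma+u)$ and $v^2/(2T)$.

Now put $\Pi'_0=e^{c_1v^2/T}\Pi_0\mathbf 1_{\mathcal E}$ and $\Pi'_M=\Pi_M$ for $M\ge1$. These variables also satisfy (i) and (ii). We show that
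\begin{equation}
\Sigma:=\sum_{0\le M\le T^2}e^{-\bar\xi M}\Pi'_M\le CT^2e^{-\bar\xi M_0^+}.
\label{eq:sum}
\end{equation}
By (i), the positive terms with $M>M_0-mr$ contribute at most the right-hand side. Suppose that there are other positive terms, and let $M_1\le M_0-mr$ index the first. By (ii), they total at most $Ce^{-\bar\xi M_1}/T$. By (i), $M_1>R$, so by (iii) the term with index $M_1+mr$ is at most $-e^{-\bar\xi(M_1+mr)}$. For large $T$ it outweighs them, which proves \eqref{eq:sum}.

Since $\E\Pi_M\ge0$ for $M\ge1$, we have $\E\Pi'_0\le\E\Sigma$. Therefore
\begin{equation}
L(x,T)-L(x',T)\le\E\Pi_0\le CT^2\Big(e^{-c_1v^2/T}\,\E e^{-\bar\xi M_0^+}+\Prob(\mathcal E^c)\Big).
\label{eq:almost}
\end{equation}
To bound the right-hand side, let $\xi\in[0,\xi_k]$ attain $J_k(x,T)$. Since $\Lambda_k(\xi)\ge c\xi^2$ on this interval, $\xi u-\sigma\Lambda_k(\xi)\le C\log T$. Optional stopping gives
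\[
\E e^{-\bar\xi(Y_k-u)^+}\le\E e^{-\xi(Y_k-u)}\le T^C\,\E e^{-\xi Y_k+\sigma\Lambda_k(\xi)}=T^Ce^{-J_k(x,T)}.
\]
Summing over $k$ and using $J(x,T)\le\gamma T$, we get $\E e^{-\bar\xi M_0^+}\le T^Ce^{-J(x,T)}$. Markov's inequality gives $\Prob(Y_i<u+v)\le T^Ce^{\bar\xi v-J_i(x,T)}$. Substituting both bounds in \eqref{eq:almost} completes the proof.
\end{proof}

\subsection{Starting on the $\beta$-Ray}

Proposition~\ref{prop:compare} shows that a point near the $\beta$-ray almost minimizes the loss within its coset. This determines the long-run behavior of the minimum.

\begin{proposition}
There is a function $\rho$ of the form described in Theorem~\ref{thm:value}, and there are constants $C_2$ and $t_0\ge2$, such that $W=L-\rho$ satisfies, for $t\ge t_0$,
\begin{equation}
W(x,t)\ge-t^{C_2}e^{-\gamma t}\ \text{ for all }x\in\Z^m,\qquad
W(x,t)\le t^{C_2}e^{-J(x,t)}\ \text{ if }x/t\in\cS.
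\label{eq:W}
\end{equation}
Under any optimal policy, $W(X_t,t)+\Gamma_t/2$ is a supermartingale down to time $t_0$.
\label{prop:on}
\end{proposition}

\begin{proof}
Let $\underline L(x,t)=\min_{x'\in x+G}L(x',t)$. Every minimizer satisfies $|x'|\le C(t+1)$. So for large $t$, Proposition~\ref{prop:compare} gives
\begin{equation}
0\le L(x,t)-\underline L(x,t)\le t^Ce^{-J(x,t)}\qquad\text{if }x/t\in\cS.
\label{eq:nearmin}
\end{equation}
Put $\bar a_K=a_0$, and define $Qf(x)=\sum_j\lambda_j[f(x-\bar a_j)-f(x)]$ for functions $f$ on the finite group $\Z^m/G$.

If $x$ is within a bounded distance of $\beta t$, then $J(x,t)\ge\gamma t-C$, and only basic options attain the minima in \eqref{eq:bellman}. Since $a_0,\ldots,a_m$ lie in one coset, \eqref{eq:nearmin} gives $\partial_tL(x,t)=Q\underline L(x,t)+\bigO(t^Ce^{-\gamma t})$. Choose one such $x$ in each coset and integrate. By \eqref{eq:nearmin} and Gronwall's inequality,
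\[
\underline L(\cdot,t+s)=e^{sQ}\underline L(\cdot,t)+\bigO(t^Ce^{-\gamma t}),\qquad0\le s\le1.
\]
The characters of the group diagonalize $Q$. A coefficient $f$ of $\underline L$ with eigenvalue $\omega$ satisfies $f(t+s)=e^{\omega s}f(t)+\bigO(t^Ce^{-\gamma t})$. If $\operatorname{Re}\omega>-\gamma$, then $e^{-\omega t}f(t)$ has a limit $f_\infty$, and $f(t)=f_\infty e^{\omega t}+\bigO(t^Ce^{-\gamma t})$. Otherwise $f(t)=\bigO(t^{C+1}e^{-\gamma t})$.

Let $\rho$ be the real function with coefficients $f_\infty e^{\omega t}$ in the first case and zero in the second. Then $\partial_t\rho=Q\rho$ and $\underline L-\rho=\bigO(t^Ce^{-\gamma t})$. Together with $L\ge\underline L$ and \eqref{eq:nearmin}, this gives \eqref{eq:W}. The trivial character has $\omega=0$, and by (A2) all others have $\operatorname{Re}\omega<0$. Hence $\rho$ converges to a constant, and is constant if $G=\Z^m$.

Take $t_0$ so large that, for $t\ge t_0$, the oscillation of $\rho(\cdot,t)$ is at most half the smallest positive $\delta_k$. Under basic options, $\rho(X_t,t)$ has zero drift. A non-basic option $k$ alters its jump by at most $\delta_k/2$. Thus $\rho(X_t,t)+\Gamma_t/2$ is a submartingale. Subtract it from the martingale $L(X_t,t)+\Gamma_t$.
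\end{proof}

\subsection{Starting Away from the $\beta$-Ray}

Away from the ray, some $z_k$ is below $\zeta_kT$. With probability about $e^{-J_k}$, demand drives $Y_k$ below zero and forces a loss on any policy. We must show that this loss is not offset by paths that return to the ray, where $W$ can be negative.

Fix $k$ and constants $A_1,A_2>0$, and define the barrier
\[
g(t)=\zeta_kt-A_1\log t-A_2.
\]
From a time $t\ge t_0$, we inspect $Y_k$ at the times $t,t-1,\ldots,t_1$, where $t_1\in[t_0,t_0+1)$. Let $\psi(z,t)$ be the probability that $Y_k\le g$ at all of these times, given $Y_k(t)=z$. It is non-increasing in $z$.

\begin{lemma}
There is a constant $C_3$, independent of $A_1$ and $A_2$, and a constant $c(A_1)>0$, independent of $A_2$, such that for all $t\ge t_0$ and $\xi\in[0,\xi_k]$,
\[
\psi\big(t\Lambda_k'(\xi)-A_1\log t-A_2,\ t\big)\ge c(A_1)\,t^{\xi A_1-C_3}\exp\big(-t[\xi\Lambda_k'(\xi)-\Lambda_k(\xi)]\big).
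\]
\label{lem:barrier}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:barrier}.
\end{proof}

\begin{proposition}
If $T\ge C$, $x\in\Z^m$ and $\gamma T-J(x,T)\ge C\log T$, then $W(x,T)\ge T^{-C}e^{-J(x,T)}$.
\label{prop:off}
\end{proposition}

\begin{proof}
Let $k$ attain $J(x,T)$, and choose $A_1$ with $\xi_kA_1-C_3\ge C_2+2$. Lemma~\ref{lem:barrier} with $\xi=\xi_k$ gives
\[
\psi(g(t),t)\ge c(A_1)\,t^{C_2+2}e^{-\gamma t}.
\]
The constant $A_2$ is chosen below. Since $\gamma T-J_k\le\xi_k(\zeta_kT-z_k)$, taking $C$ large in the hypothesis ensures that $z_k(x,T)^+\le g(T)$.

Let $\eta=\psi(z_k(x,T),T)$. Run an optimal policy, and stop at the first inspection at which $Y_k>g$, or at $t_1$ if there is none. By the Markov property, the probability of passing every inspection through time $t$ is at most $\eta/\psi(g(t),t)$. So by \eqref{eq:W}, the paths that fail an inspection contribute at least
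\[
-\eta\sum_t\frac{(t-1)^{C_2}e^{-\gamma(t-1)}}{\psi(g(t),t)}\ge-C_4\eta
\]
to the expected stopped value of $W+\Gamma/2$. The sum is over inspection times $t>t_1$, and $C_4$ does not depend on $A_2$.

The remaining paths have probability $\eta$. On them, \eqref{eq:apriori} and \eqref{eq:track} give
\[
\kappa\big(L(X_{t_1},t_1)+\Gamma_{t_1}\big)\ge-Y_k(t_1)\ge A_2-\zeta_k(t_0+1).
\]
As $L\ge0$ and $\rho$ is bounded, $W+\Gamma/2\ge A_2/(2\kappa)-C_5$ on these paths, with $C_5$ independent of $A_2$. Choose $A_2=2\kappa(C_4+C_5+1)$. The supermartingale property yields $W(x,T)\ge\eta$.

Finally, put $z=z_k(x,T)^+$ and choose $\xi\in[0,\xi_k]$ with $T\Lambda_k'(\xi)=z+A_1\log T+A_2$. By Lemma~\ref{lem:barrier},
\[
\eta\ge\psi(z,T)\ge c\,T^{-C_3}e^{-\xi z+T\Lambda_k(\xi)}\ge c\,T^{-C_3}e^{-J_k(x,T)}.\qedhere
\]
\end{proof}

\noindent Since $L=V^{\rm DLP}-V$ when $x/t\in\cS$, Theorem~\ref{thm:value} follows from \eqref{eq:J}, \eqref{eq:W} and Proposition~\ref{prop:off}.

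\subsection{Sample Paths and Decisions}

After increasing $t_0$, Proposition~\ref{prop:off} and the first bound in \eqref{eq:W} combine to give
\begin{equation}
e^{\gamma t-J(x,t)}\le t^C\big(e^{\gamma t}W(x,t)+2t^{C_2}\big)\qquad\text{for all }x\in\Z^m,\ t\ge t_0.
\label{eq:global}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:path}]
Let $\hat t=(J(n,T)-C_2\log T)/\gamma$. Since $t^*\ge0$, we have $n/T\in\cS$. By taking the constant in the theorem large, we may assume that $\hat t-t^*$ is at least any fixed multiple of $\log T$. For $t_0\le t\le\hat t$, Proposition~\ref{prop:on} gives
\[
\E W(X_t,t)\le W(n,T)\le T^{C_2}e^{-J(n,T)}\le e^{-\gamma t}.
\]
Taking expectations in \eqref{eq:global} and using \eqref{eq:J}, we obtain
\begin{equation}
\E\exp\big(c\min\{|X_t-\beta t|,t\}\big)\le t^C.
\label{eq:moment}
\end{equation}
By Jensen's inequality, $\E\min\{|X_t-\beta t|,t\}\le C\log(t+2)$, and this is trivial for $t<t_0$. The bound $L\ge c|x|-Ct$ implies
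\[
|x-\beta t|\le C\big(\min\{|x-\beta t|,t\}+L(x,t)\big).
\]
Moreover, $\E L(X_t,t)\le L(n,T)=W(n,T)+\rho(n,T)\le C$. This proves the first claim.

For a large constant $C'$, \eqref{eq:moment} gives $\Prob(|X_t-\beta t|>C'\log T)\le T^{-2}$ at each integer $t\in[C'\log T,\hat t]$. Take a union bound over these times. Each coordinate of $X_t$ is non-negative and monotone in $t$, so the estimate extends to all $t\in[0,t^*]$ with a larger constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decision}]
The claim about basic options is Lemma~\ref{lem:basic}. Let $I_k(\alpha)=I(\alpha)$. Since $\alpha\ne\beta$, we have $I(\alpha)<\gamma$, and some index $i$ has $J_i(\alpha,1)>\gamma$. Put $e=a_k-a_i$ and
\[
f(x',t)=L(x',t)-L(x'+e,t).
\]
It suffices to prove that $f(x-a_k,T)>0$, for then option $i$ is strictly better than option $k$.

First, $f$ cannot be very negative near $\alpha t$. For the pair $(x'+e,x')$, only $\Delta_i$ is negative. Apply Proposition~\ref{prop:compare} with $v$ a small fixed multiple of $t$. By continuity of $J$ and $J_i$, there is $\eta>0$ such that, for large $t$,
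\begin{equation}
f(x',t)\ge-e^{-(I(\alpha)+\eta)t}\qquad\text{whenever }|x'-\alpha t|\le\eta t.
\label{eq:fneg}
\end{equation}

Second, $f$ is positive at a nearby point. Let $x^\circ=\lfloor\alpha t\rfloor$ and $l=\lceil C'\log t\rceil$. Subtracting $le$ lowers $z_k$ by $l$. Since $J_k$ is convex in $z_k$ and vanishes at zero, $J_k(x^\circ-le,t)\le tI(\alpha)+C-c'l$ for some $c'>0$ depending on $\alpha$. For large $C'$, Theorem~\ref{thm:value} gives
\[
\sum_{s=1}^lf(x^\circ-se,t)=W(x^\circ-le,t)-W(x^\circ,t)\ge l\,e^{-tI(\alpha)}.
\]
So some $x^*=\alpha t+\bigO(\log t)$ has $f(x^*,t)\ge e^{-tI(\alpha)}$.

Now choose $S=o(T)$ with $\log T+|x-\alpha T|=o(S)$, and let $t=T-S$. Start a leader at $(x-a_k,T)$, and let a follower started at $x-a_i$ copy all of its decisions. By \eqref{eq:follow}, $f(x-a_k,T)\ge\E f(X'_t,t)$.

All coordinates of $\alpha$ are positive, because $\cS$ is an open subset of the non-negative orthant. By (A4), the vector $x-a_k-x^*=\alpha S+o(S)$ is a sum of $\bigO(S)$ vectors $\bar a_j$ with $j<K$. With probability at least $e^{-\bigO(S)}$, exactly the corresponding customers arrive between times $T$ and $t$. In that case $X'_t=x^*$, by Lemma~\ref{lem:basic}. On the other hand, $|X'_t-\alpha t|>\eta t$ requires order $T$ arrivals in time $o(T)$, and the probability of this decays faster than any exponential in $T$. Since $f$ is bounded, \eqref{eq:fneg} gives, for large $T$,
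\[
f(x-a_k,T)\ge e^{-tI(\alpha)-\bigO(S)}-2e^{-(I(\alpha)+\eta)t}>0.\qedhere
\]
\end{proof}

\subsection{Discussion}

The proof shows why prices drop out. Within a fixed basis, they determine the cost of each kind of failure in hindsight but not its exponential rate. They therefore enter only the polynomial factors in Theorem~\ref{thm:value}, and these factors move the optimal path by $\bigO(\log t)$ units.

When $t^*$ is of order $T$, the bound $C\log T$ on the supremum in Theorem~\ref{thm:path} has the right order. With high probability some interval of length $c\log T$ contains no arrival, and during it $\beta t$ moves while $X_t$ does not. We do not know whether the bound on $\E|X_t-\beta t|$ can be improved to a constant.

Two further questions remain open. For $m>1$, Theorem~\ref{thm:decision} excludes the riskiest option but does not rank the others, so the route by which the inventory approaches the ray is not determined. Also, when the DLP splits several classes, it has more than $m+1$ exponents to balance, and they cannot in general all be equal. Our results do not cover that case.

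\section{Multiple Stores and Group Bookings}
\label{sec:apps}

\subsection{Multiple Stores}

In the model of Section~\ref{sec:intro}, take $y_i=q_i$. Acceptance is the only basic option for each offline class. The online class is split, with $a_0=0$ for rejection and $a_i$ the $i$th unit vector for shipping from store $i$. We have
\[
Z_i=x_i-d_i,\qquad Z_0=d_K+\sum_{i=1}^md_i-\sum_{i=1}^mx_i,\qquad G=\Z^m.
\]
Hence (A1)--(A4) hold for all positive rates and all $0<q_i<p_i$. The simplex $\cS$ is given by $\alpha_i>\lambda_i$ and $\sum_i\alpha_i<\mu+\sum_i\lambda_i$. On it, $I_i(\alpha)=D(\alpha_i\|\lambda_i)$ and $I_0(\alpha)=D(\sum_i\alpha_i\|\mu+\sum_i\lambda_i)$.

\begin{corollary}
In the multi-store model, Theorems~\ref{thm:path}--\ref{thm:decision} hold with $\beta$ given by \eqref{eq:stores} and with $\rho$ constant. Moreover:
\begin{enumerate}
\item[(a)] If $m=1$, then $\theta(t)=\mu t/\log(1+\mu/\lambda_1)+\bigO(\log t)$.
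\item[(b)] Suppose that $q_1=\cdots=q_m$ and that $\lfloor sT\rfloor$ units are to be divided among the stores, where $\sum_i\lambda_i<s\le\sum_i\beta_i$. Let $\alpha$ satisfy $\alpha_i>\lambda_i$, $\sum_i\alpha_i=s$ and $D(\alpha_1\|\lambda_1)=\cdots=D(\alpha_m\|\lambda_m)$. Then every placement $n$ that maximizes $V(n,T)$ satisfies $n=\alpha T+\bigO(\log T)$.
\end{enumerate}
\label{cor:stores}
\end{corollary}

\begin{proof}
For (a), accepting an online order is optimal exactly when $L(x-1,t)\le L(x,t)$. Hence $\theta(t)$ minimizes $L(\cdot,t)$, and so $W(\cdot,t)$, over $\N_0$. The minimum of $W$ is at most $t^Ce^{-\gamma t}$ by \eqref{eq:W}. Now apply \eqref{eq:global} and \eqref{eq:J}.

For (b), $y\cdot n$ is the same for all placements, so an optimal placement minimizes $W(\cdot,T)$ among them. Since $s\le\sum_i\beta_i$, we have $I_i(\alpha)=I(\alpha)\le\gamma$ for $i=1,\ldots,m$. Rounding $\alpha T$ gives a placement with $W\le T^Ce^{-TI(\alpha)}$. By \eqref{eq:global}, an optimal placement has $J_i(n,T)\ge TI(\alpha)-C\log T$ for each $i$. Thus $n_i\ge\alpha_iT-\bigO(\log T)$, and the fixed total gives the matching upper bounds.
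\end{proof}

For one store with $\lambda_1=\mu=1$, the slope is $1/\log2\approx1.4427$. \citet{BET2024} estimated $1.4420$ from the computed threshold near $t=100$.

Equation \eqref{eq:stores} also quantifies the effect of pooling. Take $m$ identical stores with $\lambda_i=1$ and $\mu=m$, so that each $\beta_i$ solves $D(\beta_i\|1)=mD(\beta_i\|2)$. For $m=1,2,10$ and $100$, the solutions are approximately $1.44$, $1.53$, $1.72$ and $1.89$. Along the ray, the optimal policy therefore accepts about $44\%$, $53\%$, $72\%$ and $89\%$ of online orders. The risk of leftover stock is pooled across stores, while the risk of turning away an offline customer is not. A larger network thus holds more stock per store late in the season.

\subsection{Group Bookings}

Now let there be one resource. A class-$j$ customer requests $s_j\in\N$ units, all or nothing, and pays $p_j$. We order the classes by unit price and assume that $p_1/s_1>\cdots>p_K/s_K>0$. Define
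\[
\nu_j=\sum_{l\le j}\lambda_ls_l,\qquad\Psi_j(\alpha)=\sup_{\xi\in\R}\Big\{\xi\alpha-\sum_{l\le j}\lambda_l\big(e^{\xi s_l}-1\big)\Big\}.
\]

\begin{corollary}
Let $j\ge2$ satisfy $\gcd(s_1,\ldots,s_{j-1})=1$, and let $\beta_j$ be the unique solution of $\Psi_{j-1}(\beta)=\Psi_j(\beta)$ in $(\nu_{j-1},\nu_j)$. Let $T\to\infty$ with $x/T\to\alpha\in(\nu_{j-1},\nu_j)\setminus\{\beta_j\}$. For all large $T$, the unique optimal decisions in state $(x,T)$ are to accept classes $1,\ldots,j-1$, to reject classes $j+1,\ldots,K$, and to accept class $j$ if and only if $\alpha>\beta_j$.
\label{cor:groups}
\end{corollary}

\begin{proof}
Take $y=p_j/s_j$, so that class $j$ plays the role of the split class. Its acceptance option has $Z_1=(x-\sum_{l<j}s_ld_l)/s_j$, and its rejection option has $Z_0=d_j-Z_1$. Assumptions (A1) and (A3) are immediate, and the coprimality condition gives (A2) and (A4). On $\cS=(\nu_{j-1},\nu_j)$, the function $I_1=\Psi_{j-1}$ is increasing and $I_0=\Psi_j$ is decreasing. Apply Theorem~\ref{thm:decision}.
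\end{proof}

If $s_1=1$, the corollary applies to every $j\ge2$. The coprimality condition cannot simply be dropped. Suppose that $K=2$, $s_1=2$ and $s_2=1$, and that the inventory $x$ is odd. A seller with $x-1$ units can copy every decision of a seller with $x$ units except the first class-2 sale. So $V(x,t)-V(x-1,t)\le p_2$, and accepting class 2 is optimal at every odd inventory. Theorems~\ref{thm:path} and~\ref{thm:value} need only $\gcd(s_1,\ldots,s_j)=1$, so the optimal sample path follows the $\beta$-ray even in this example.

\appendix

\section{Omitted Proofs and Technical Details}

\subsection{Proof of Lemma~\ref{lem:center}}
\label{app:center}

\begin{proof}
The function $\xi\Lambda_k'(\xi)-\Lambda_k(\xi)$ increases strictly and continuously from $0$ on $[0,\infty)$. Its limit is infinite if some $b_{kj}<0$, and is $\sum_{j:b_{kj}\ne0}\lambda_j$ otherwise. By (A3), it takes each value $s\in[0,\mu]$ at a unique point $\xi_k(s)$. Put $\zeta_k(s)=\Lambda_k'(\xi_k(s))$. This is continuous and strictly increasing in $s$, with $\zeta_k(0)=0$. For $s>0$, we have $I_k(\alpha)=s$ exactly when $z_k(\alpha,1)=\zeta_k(s)$.

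Every summand of $\Lambda_k$ is non-negative, so $\Lambda_k(\xi)>\mu(\xi b_{kK}-1)$. At $\xi=\xi_k(\mu)$ this gives $\zeta_k(\mu)=(\mu+\Lambda_k(\xi))/\xi>\mu b_{kK}$. Since $\sum_kb_{kK}=1$, we get $\sum_k\zeta_k(\mu)>\mu$. Hence $\sum_k\zeta_k(\gamma)=\mu$ for a unique $\gamma\in(0,\mu)$.

The map $\alpha\mapsto z(\alpha,1)$ is an affine bijection onto the hyperplane $\sum_kz_k=\mu$, so the equations $z_k(\beta,1)=\zeta_k(\gamma)$ define $\beta\in\cS$. Any other $\alpha$ has $z_k(\alpha,1)<\zeta_k(\gamma)$ for some $k$ and $z_i(\alpha,1)>\zeta_i(\gamma)$ for some $i$. Then $I_k(\alpha)<\gamma<I_i(\alpha)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:regret}}
\label{app:regret}

\begin{proof}
The option counts of any policy are feasible in \eqref{eq:hind}, so $H\le L$. For the upper bound we repeat the argument of \citet{Vera2021}. It uses the following theorem of \citet{Mangasarian1987}. If a linear program is solvable at two right-hand sides, then any optimal solution for the first is within a constant times their distance of an optimal solution for the second. The constant does not depend on the right-hand sides.

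When a class-$j$ customer arrives in state $(X,t)$, solve \eqref{eq:hind} at $(X,\lambda t)$ and choose an option $k\in O_j$ with $w_k\ge\lambda_jt/|O_j|$. Except with probability $Ce^{-ct}$, the program at $(X,N(t)+e_j)$ has an optimal solution with $w_k\ge1$. In that case
\[
\delta_k+h(X-a_k,N(t))\le h(X,N(t)+e_j).
\]
In every case, the left-hand side exceeds the right by at most $C$. Summing over arrivals, the expected loss of this policy is at most $H+\int_0^\infty Ce^{-ct}\,\mathrm dt$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:basic}}
\label{app:basic}

\begin{proof}
Consider any sequence of triples $(x,x',t)$ with $|x-x'|$ bounded and $\min_kz_k(x,t)/\sqrt{t+1}\to\infty$. Necessarily $t\to\infty$. It suffices to show that $\limsup\,[L(x,t)-L(x',t)]\le0$, because then no option with $\delta_k>0$ can attain the minimum in \eqref{eq:bellman} once $A$ is large.

If $x-x'\in G$, this follows from Lemma~\ref{lem:mono}(a) with $u=\min_kz_k(x,t)$, together with \eqref{eq:apriori}.

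In general, give the follower an independent arrival stream and let it use only basic options. By (A2), every element of the finite group $\Z^m/G$ is represented by the basic consumption of some finite list of customers. In each unit of time there is thus probability at least $c_0>0$ that the leader has no arrival and the follower's arrivals put $X-X'$ in $G$.

Fix $S\in\N$. Stop after the first whole number of time units at which $X-X'\in G$, or after $S$ units if this has not happened, and apply \eqref{eq:follow}. The integrand there is at most $C$ times one plus the number of arrivals in these $S$ units. On the event of success, its contribution has limit superior at most zero, by the previous case and dominated convergence. The event of failure contributes at most $CS(1-c_0)^{S/2}$, by the Cauchy--Schwarz inequality. Now let $S\to\infty$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:barrier}}
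\label{app:barrier}

\begin{proof}
Let $\Prob_\xi$ be the law under which class $j$ arrives at rate $\lambda_je^{-\xi b_{kj}}$. Put $\nu=t-t_1$ and, for $0\le i\le\nu$,
\[
S_i=Y_k(t-i)-Y_k(t)+i\Lambda_k'(\xi),\qquad f_i=A_1\log\frac t{t-i}.
\]
Under $\Prob_\xi$, $S$ is a centered random walk, and over these $\nu$ time units
\[
\frac{\mathrm d\Prob}{\mathrm d\Prob_\xi}=\exp\big(\xi S_\nu-\nu[\xi\Lambda_k'(\xi)-\Lambda_k(\xi)]\big).
\]
Since $\Lambda_k'(\xi)\le\zeta_k$, the inequality $S_i\le f_i$ implies $Y_k(t-i)\le g(t-i)$ for the starting point in the lemma. Also $f_\nu\ge A_1\log t-A_1\log(t_0+1)$. Writing $B_i=f_i-S_i$, it is therefore enough to prove that
\begin{equation}
\Prob_\xi\big(B_i\ge0\text{ for all }i\le\nu,\ \ B_\nu\le C(A_1)\big)\ge c(A_1)\,t^{-C_3}.
\label{eq:tube}
\end{equation}

Uniformly in $\xi\in[0,\xi_k]$, the steps of $S$ have variance in $[c,C]$ and bounded third absolute moment. They therefore lie in some fixed interval $[-C,-c]$ with probability at least $c$. If $\nu$ is bounded in terms of $A_1$, we obtain \eqref{eq:tube} by requiring every step to lie in this interval.

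Otherwise, let $\ell_0$ be a large integer depending on $A_1$. First require steps in $[-C,-c]$ until $B$ enters $[\sqrt{\ell_0},2\sqrt{\ell_0}]$. This has probability at least $c(A_1)$. Cut the remaining steps into blocks of lengths $\ell_0,2\ell_0,4\ell_0,\ldots,4\ell_0,2\ell_0,\ell_0$, enlarging the middle block by a factor of less than $4$ to fit. There are at most $2\log_2t+1$ blocks, and adjacent lengths differ by a factor of at most $8$. On any block, $f$ increases by at most $A_1\log(9+4\ell_0)$, which is below $\sqrt{\ell_0}/10$ for large $\ell_0$.

Suppose that $B\in[\sqrt\ell,2\sqrt\ell]$ at the start of a block of length $\ell$. Let $\ell'$ be the length of the next block, with $\ell'=\ell$ for the last. Donsker's invariance principle holds uniformly over our step distributions. So for large $\ell_0$, with probability at least $c_0$, the process $B$ stays positive during the block and ends in $[\sqrt{\ell'},2\sqrt{\ell'}]$. The constant $c_0>0$ comes from Brownian motion and does not depend on $A_1$. Multiplying over the blocks gives \eqref{eq:tube} with $C_3=2\log_2(1/c_0)$.
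\end{proof}

\end{document}
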